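# Solvability of Linear Complementarity Problems to a Given Accuracy by a Single Linear Program Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let ε(M) be the best residual to which one linear program can solve the linear complementarity problem with matrix M for all ‖q‖∞ ≤ 1. The program may have auxiliary variables, and q enters through its right-hand side. The trivial answer z = 0 gives ε(M) ≤ 1. We prove that, for every fixed rational 0 < δ < 1/2, no algorithm distinguishes the rational matrices with ε(M) < δ from those with ε(M) ≥ 1 − δ. This holds for matrices that differ from a hidden Z-matrix in one entry and whose problems are solvable for every q. Consequently the size of an accurate program has no computable bound. Exact solvability for all q is decidable. On two-parameter families of q it is undecidable, even when M has only one positive off-diagonal entry.

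---

Given a real n × n matrix M and a vector q, the linear complementarity problem asks for a vector z with

$$z\ge 0,\qquad w=Mz+q\ge 0,\qquad z^Tw=0. \tag{1}$$

A Z-matrix is a square matrix with no positive entry off its diagonal. The matrix M is called *hidden Z* if there are Z-matrices Z₁, Z₂ and vectors r, s ≥ 0 with

$$MZ_1=Z_2,\qquad r^TZ_1+s^TZ_2>0. \tag{2}$$

Mangasarian [14] proved that, under (2), the function (r + Mᵀs)ᵀz attains its minimum on {z ≥ 0 : Mz + q ≥ 0} whenever this set is nonempty, and that every minimizer solves (1). One linear program thus serves for all feasible q.

This raised the question of how far the phenomenon extends. Cottle and Pang [7] explained it by least elements. Mangasarian [15] extended the method to essentially every solvable problem (1), but with an objective that depends on q. Condition (2), like the other classical conditions on M in [8], is a first-order statement about real numbers. It is therefore decidable by Tarski's theorem [19], although such conditions can be co-NP-hard to test [13, 20]. One may hope that some condition of this kind describes all the matrices that a single linear program can handle.

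We show that no such condition exists if the program may have auxiliary variables and has to meet a prescribed accuracy. Consider programs

$$\text{minimize } p^Ty\quad\text{subject to}\quad Ay+Bq+b\ge 0,\quad y\ge 0, \tag{3}$$

with output z = Cy. The real data A, B, C, b, p and their dimensions may depend on M in any way, but not on q. The program of [14] has A = M, B = C = I and b = 0.

All norms are maximum norms. The usual residual of z in (1) is ‖min(z, Mz + q)‖, and it vanishes exactly at the solutions. Since (1) is homogeneous, we take ‖q‖ ≤ 1 and require (3) to have an optimal solution for each such q. The *error* of (3) is the supremum of the residual of Cy over these q and all optimal y. Put

$$\varepsilon(M)=\text{the infimum of the errors of all programs (3)}.$$

The output z = 0 has error 1, so 0 ≤ ε(M) ≤ 1.

Our principal result is that an algorithm cannot tell a matrix admitting a nearly exact program from one for which no program does much better than z = 0 (Theorem 1). It follows that accurate programs can be uncomputably large (Theorem 2). A positive tolerance is essential here, since the matrices with ε(M) = 0 form a familiar decidable class (Theorem 3). Finally, exact solvability also becomes undecidable when q ranges over a two-parameter family (Theorem 4).

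The undecidability comes from topology. Nabutovsky [16] used S. P. Novikov's unrecognizable spheres to obtain uncomputable quantities in geometry. Čadek et al. [4] proved extension problems undecidable, and Franek and Krčál [9] applied this to robust zeros of piecewise linear maps. These are the closest precedents known to us. The new difficulty in Theorem 1 is that all n components of q vary freely, so that the construction has neither fixed constants nor spare unknowns at its disposal.

**THEOREM 1:** *Fix a rational δ with 0 < δ < 1/2. There is a computable sequence of rational square matrices M₁, M₂, …, of varying orders, with the following properties.*

*(a) Each M_k has a positive diagonal and exactly one nonzero entry above it, which is positive. Deleting that entry leaves a hidden Z-matrix. Problem (1) with M = M_k has a solution for every q.*

*(b) For each k, either ε(M_k) < δ or ε(M_k) ≥ 1 − δ.*

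*(c) No algorithm decides, given k, which alternative holds.*

The proof rests on two lemmas. We write t⁺ = max(t, 0), and PL means continuous and piecewise affine with finitely many pieces. The first lemma removes the linear program from the problem. Its substance is known in parametric programming [2, 11]. The proof given here shows that the programs of [14], applied to larger matrices, already have the full power of (3).

**LEMMA 1:** *Let q range over a box.*

*(a) If (3) has an optimal solution for every q, then some PL map y(q) is optimal for every q.*

*(b) Every PL map of q equals Cy(q), where y(q) is the unique optimal solution of a program (3) whose matrix A is lower triangular and hidden Z.*

*Consequently*

$$\varepsilon(M)=\inf_{z(\cdot)\ \text{continuous}}\ \max_{\|q\|\le 1}\ \|\min(z(q),Mz(q)+q)\|. \tag{4}$$

**Proof:** (a) By duality the optimal value v(q) is PL. Let y(q) be the feasible point of least Euclidean length with pᵀy ≤ v(q). The Kuhn-Tucker conditions show that the graph of y is a finite union of closed polyhedra. Each of them is the graph of an affine map on a closed polyhedron, so y is PL.

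(b) We first verify the known fact that a lower triangular matrix A with positive diagonal is hidden Z. Write A = E + G, where G consists of the positive off-diagonal entries. Then E is a Z-matrix with E⁻¹ ≥ 0, and

$$A\,(I-E^{-1}G)=E-GE^{-1}G. \tag{5}$$

Both Z₁ = I − E⁻¹G and the right side are Z-matrices. Since Z₁ is unit lower triangular, Z₁⁻¹ ≥ 0. Hence (2) holds with rᵀ = eᵀZ₁⁻¹ and s = 0, where e is a vector of ones.

A real PL function on a box is a maximum of minima of its affine pieces [17]. We have

$$\max(a,a')=a+(a'-a)^+,\qquad \min(a,a')=a-(a-a')^+,\qquad a=a^+-(-a)^+ .$$

So any PL map can be written as Cy, where y is computed by a sequence of *gates*

$$y_j=\big(\text{an affine function of } q,\,y_1,\dots,y_{j-1}\big)^+ .$$

These equations say that min(y, Ay + Bq + b) = 0 for a unit lower triangular A. They have exactly one solution. By (5) and the theorem of [14], it is the unique optimal solution of (3) with p = r.

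Formula (4) follows because continuous maps on a box are uniform limits of PL maps. □

For the second lemma we use three results of topology. A *homology 5-sphere* will mean a closed triangulated PL 5-manifold with the integral homology of S⁵.

- **Novikov** [21, §10; see also 6]: There is a computable sequence of homology 5-spheres Σ_k such that no algorithm decides, given k, whether Σ_k is simply connected.
- **Kervaire** [12]: Every homology 5-sphere bounds a compact contractible PL 6-manifold.
- **The h-cobordism theorem** [18]: A compact contractible PL 6-manifold whose boundary is a PL sphere is a PL ball.

Below, I⁵ and I⁶ denote the unit cubes [0,1]⁵ and [0,1]⁶.

**LEMMA 2:** *From a homology 5-sphere Σ one can compute a rational PL function h : I⁶ → [0,1], with h(x) = x₆ on ∂I⁶, that has the following properties.*

*(a) If Σ is simply connected, then for every 0 < η < 1/2 there is a continuous φ : I⁶ → I⁶, equal to the identity on ∂I⁶, such that |h(φ(x)) − x₆| ≤ η for all x.*

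*(b) If Σ is not simply connected, there is no continuous map x : I⁵ → I⁶ such that*

$$0<h(x(u))<1\ \text{ for all } u,\qquad x_i(u)=u_i\ \text{ whenever } u_i\in\{0,1\}. \tag{6}$$

**Proof:** Let D be a 5-simplex of Σ, identified with I⁵ by a rational PL homeomorphism. Let N be Σ with the interior of D removed. Then N is an acyclic PL manifold with ∂N = ∂I⁵ and π₁(N) = π₁(Σ).

Take two copies K₀, K₁ of a contractible manifold bounded by Σ = N ∪ D, and form

$$W=K_0\ \cup\ (N\times[0,1])\ \cup\ K_1$$

by gluing N × {j} to the copy of N in ∂K_j. The boundary of the PL manifold W consists of ∂N × [0,1] and two copies of D, so it is identified with ∂I⁶. By the theorems of van Kampen and Mayer-Vietoris, W is simply connected and acyclic. It is therefore a PL ball, whether or not Σ is simply connected. By coning, the identification of the boundaries extends to a PL homeomorphism of W with I⁶.

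Define h to be j on K_j and t on N × {t}. We obtain a PL function h on I⁶ and a PL embedding c : N × [0,1] → I⁶ such that

$$\begin{aligned}
&c(u,t)=(u,t)\ \text{ for } u\in\partial N, && h(x)=x_6\ \text{ on } \partial I^6,\\
&h(c(u,t))=t\ \text{ for } u\in N, && h\in\{0,1\}\ \text{ off the image of } c.
\end{aligned} \tag{7}$$

The PL homeomorphisms used here can be made rational by slightly moving the vertices of their defining subdivisions within their carriers, and coning preserves rationality. So a rational pair (c, h) satisfying (7) exists. For a given rational pair, injectivity of c and the conditions (7) are decidable. We can therefore find a suitable pair by enumeration. The rest of the proof uses only (7).

(a) Now N is contractible, so the identity map of ∂I⁵ = ∂N extends to a continuous ρ : I⁵ → N. Let φ be the identity on ∂I⁶, and put

$$\varphi(u,t)=c(\rho(u),t)\qquad\text{for }\eta\le t\le 1-\eta .$$

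These definitions agree where both apply, and h(φ(u,t)) = t wherever φ has been defined.

In particular, φ maps the boundary of the slab I⁵ × [0,η] into {h ≤ η}. The level set {h = η} is a copy of N. As a contractible subpolyhedron, it is a retract of {h ≥ η}. Hence {h ≤ η} is a retract of I⁶. Extend φ over the slab with values in I⁶, and compose with this retraction. On the slab both h∘φ and x₆ then lie in [0,η]. The upper slab is treated in the same way.

(b) Suppose that x satisfies (6). By (7), x(u) = c(ρ(u), t(u)) for continuous maps t and ρ, with ρ : I⁵ → N. If u_i ∈ {0,1}, then x(u) lies in ∂I⁵ × [0,1], where c is the identity. Hence ρ(u) ∈ ∂N and ρ_i(u) = u_i. So ρ maps each facet of I⁵ into itself, and its restriction to ∂I⁵ is homotopic to the identity along straight lines. It follows that the sphere ∂N is null-homotopic in N.

Pass to the universal cover of N. Since ∂N is simply connected, the boundary of the cover consists of one copy of ∂N for each element of π₁(N), and each copy is null-homotopic. If there were two copies, an arc joining them would meet a parallel interior copy of the first exactly once. That sphere would then be nonzero in mod 2 homology, which is impossible. Hence π₁(Σ) = π₁(N) is trivial, contrary to assumption. □

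**Proof of Theorem 1:** We construct M from Σ = Σ_k. Let h be given by Lemma 2. For z₇ > 0 define x(z) ∈ I⁶ and H(z) by

$$z_7\,x_i(z)=\min\big((2z_i-z_7)^+,\,z_7\big)\quad(i=1,\dots,6),\qquad H(z)=z_7\,h(x(z)), \tag{8}$$

and put H(z) = 0 when z₇ = 0. Thus x_i = 0 exactly when z_i ≤ z₇/2, and x_i = 1 exactly when z_i ≥ z₇.

Write h as a maximum of minima of affine functions and multiply through by z₇. As in Lemma 1, we obtain rational linear forms ℓ_j(z₁, …, z_{j−1}), j = 8, …, n, without constant terms, such that the gates z_j = ℓ_j(z)⁺ give z_n = H(z) whenever z₇ ≥ 0. By propagating errors through the gates we compute an integer L ≥ 1 such that

$$z_7\ge0\ \text{ and }\ |z_j-\ell_j(z)^+|\le 1\ \ (8\le j\le n)\quad\Longrightarrow\quad |z_n-H(z)|\le L. \tag{9}$$

Put R = 12L/δ², so that

$$\frac{3L}{\delta R}=\frac{\delta}{4},\qquad \delta R>2. \tag{10}$$

Define M by

$$\begin{aligned}
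(Mz)_i&=\frac{\delta}{4R}\,z_i && (i=1,\dots,5),\\
(Mz)_6&=\frac{\delta}{4R}\,z_6+\frac{3}{\delta R}\,z_n,\\
(Mz)_7&=\frac1R\,z_7,\\
(Mz)_j&=z_j-\ell_j(z) && (j=8,\dots,n).
\end{aligned} \tag{11}$$

The only nonzero entry above the diagonal is in position (6, n). Without it the matrix is hidden Z by (5). Given q and z₆ ≥ 0, the conditions of (1) in the other rows determine the other variables continuously, by forward substitution. Since z_n ≥ 0, the resulting w₆ tends to +∞ with z₆. So either w₆ ≥ 0 at z₆ = 0, or w₆ vanishes at some z₆ > 0. This proves (a).

By Novikov's theorem, (b) and (c) follow from the next two claims.

*Claim 1: If Σ is simply connected, then ε(M) < δ.*

Take φ from Lemma 2(a) with η = δ²/12. For ‖q‖ ≤ 1 put z₇ = R(−q₇)⁺. Then 0 ≤ z₇ ≤ R, and row 7 has zero residual.

We first solve rows 1 to 6 as if h were the coordinate function x₆. Put ζ₇ = z₇ and ζ_i = (4R/δ)(−q_i)⁺ for i ≤ 5, and let ζ₆ ≥ 0 solve

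$$\frac{\delta}{4R}\,\zeta_6+\frac{3}{\delta R}\min\big((2\zeta_6-z_7)^+,\,z_7\big)=(-q_6)^+ . \tag{12}$$

The left side vanishes at ζ₆ = 0 and increases with slope at least δ/(4R). So ζ is well defined and continuous in q, and min(ζ_i, q_i⁺) = 0 for i ≤ 6.

If z₇ > 0 and (ζ₁, …, ζ₆) lies in the cube [z₇/2, z₇]⁶, let (z₁, …, z₆) be the point of that cube with

$$x(z)=\varphi(x(\zeta)).$$

Otherwise put z_i = ζ_i for i ≤ 6. These six coordinates are continuous in q, because φ is the identity on ∂I⁶ and |z_i − ζ_i| ≤ z₇/2.

Finally put z_j = (ℓ_j(z) − q_j)⁺ for j ≥ 8. These rows have zero residual, and (9) applies. It remains to estimate rows 1 to 6.

In the second case above, either z₇ = 0 or x(z) ∈ ∂I⁶. Therefore H(z) = min((2ζ₆ − z₇)⁺, z₇). By (9), (10) and (12), we have w_i = q_i⁺ for i ≤ 5 and |w₆ − q₆⁺| ≤ δ/4. The residual is at most δ/4.

In the first case ζ_i > 0, and hence q_i < 0, for all i ≤ 6. Moreover

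$$|z_i-\zeta_i|\le R/2,\qquad |H(z)-z_7x_6(\zeta)|\le\eta R .$$

This gives |w_i| ≤ δ/8 for i ≤ 5, and

$$|w_6|\le \frac{\delta}{8}+\frac{3\eta}{\delta}+\frac{3L}{\delta R}=\frac{5\delta}{8}.$$

Since z ≥ 0, the residual is at most 5δ/8. Claim 1 follows from (4).

*Claim 2: If Σ is not simply connected, then ε(M) ≥ 1 − δ.*

Suppose not. By (4) there is a continuous z(q) with residual at most 1 − δ. Thus for every j,

$$w_j\ge\delta-1,\qquad \min(z_j,w_j)\le 1. \tag{13}$$

For u ∈ I⁵ take

$$q_i=1-2u_i\ \ (i\le5),\qquad q_6=q_7=-1,\qquad q_j=0\ \ (j\ge8).$$

In row 7, the first inequality of (13) gives z₇ ≥ δR > 2, and then the second gives z₇ ≤ 2R. So x(z) is defined and continuous in u. For j ≥ 8 we have min(z_j, w_j) = z_j − ℓ_j(z)⁺, so (9) applies. We check that x satisfies (6).

If u_i = 1, then w_i ≥ δ − 1 forces z_i ≥ 4R ≥ z₇, so x_i = 1. If u_i = 0, then z_i > 1 would give w_i > 1. Hence z_i ≤ 1 ≤ z₇/2, so x_i = 0.

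Suppose that h(x) = 0. Since h = 1 on the top face, x₆ < 1, and therefore z₆ < z₇ ≤ 2R. Also z_n ≤ L by (9). Then

$$w_6\le\frac{\delta}{2}+\frac{\delta}{4}-1<\delta-1,$$

which contradicts (13).

Suppose that h(x) = 1. Since h = 0 on the bottom face, x₆ > 0, and therefore z₆ > z₇/2 > 1. Also z_n ≥ δR − L by (9). Then

$$w_6\ge 3-\frac{\delta}{4}-1>1,$$

which again contradicts (13).

So (6) holds, contrary to Lemma 2(b). □

**Remark 1:** The theorem depends little on the form of (3). By (4), no continuous procedure has an error below ε(M). This covers any fixed number of steps of a continuous iteration, and any neural network with continuous activations. The same holds for an upper semicontinuous map of q with nonempty compact convex values. Indeed, every neighborhood of its graph contains the graph of a continuous map [5]. Nothing is gained, therefore, from a convex program whose objective and compact feasible set both vary continuously with q.

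**Remark 2:** We shall use the following classes and facts from [8]. A P-matrix has positive principal minors, and a P₀-matrix has nonnegative ones. Problem (1) has exactly one solution for every q if and only if M is a P-matrix, and the solution is then PL in q. The matrix M is an R₀-matrix if z = 0 is the only solution for q = 0. By homogeneity this means that, for some κ > 0,

$$\|z\|\le\kappa\,\|\min(z,Mz)\|\quad\text{for all } z. \tag{14}$$

A P₀-matrix is an R₀-matrix if and only if (1) is solvable for every q [1].

**Remark 3:** Theorem 1 is stable under perturbation of the matrices. In (11), the first nonzero coordinate j of a nonzero z ≥ 0 has (Mz)_j > 0. So M is an R₀-matrix, and a κ satisfying (14) can be computed. Let ‖M′ − M‖ ≤ t ≤ 1/(2κ) and ‖q‖ ≤ 1. By (14), any z with residual at most 1 for either matrix has ‖z‖ ≤ 4κ. Hence

$$|\varepsilon(M')-\varepsilon(M)|\le 4\kappa t .$$

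Starting from δ/2 in place of δ, we obtain (b) and (c) also for rational matrices all of whose minors are nonzero.

The next theorem spells out what this means for attempts to extend condition (2).

**THEOREM 2:**

*(a) For no constant γ < 1/2 is there an algorithm that computes ε(M), for rational M, with additive error at most γ.*

*(b) For the sequence of Theorem 1, there is no computable function f such that every M_k with ε(M_k) < δ has a program (3) of error below 1 − δ with at most f(k) variables and constraints.*

*(c) Fix a rational τ with 0 < τ < 1. The rational matrices with ε(M) < τ can be enumerated by an algorithm. Those with ε(M) ≥ τ cannot.*

**Proof:** (a) Apply Theorem 1 with δ < 1/2 − γ.

(b) The existence of a program of given dimensions with error below a given rational number is a first-order statement over the reals, so it is decidable [19]. Testing all dimensions up to f(k) would decide the alternative in Theorem 1.

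(c) Running this test over all matrices and all dimensions enumerates the first set. If the second were also enumerable, both would be decidable. This contradicts Theorem 1 with δ < min(τ, 1 − τ). □

Checkable sufficient conditions can thus exhaust the matrices with ε(M) < τ, while no effective list of necessary conditions can exclude all the others. At error zero the situation is different. In the next theorem, the "if" statements are standard consequences of Lemma 1 and regularization. Part (b) is close to the results of Gowda [10] on continuity of the solution map.

**THEOREM 3:** *Let M be a real square matrix.*

*(a) ε(M) = 0 if and only if M is both a P₀-matrix and an R₀-matrix.*

*(b) Some program (3) has error zero if and only if M is a P-matrix.*

**Proof:** If M is a P-matrix, Lemma 1(b) gives error zero. If M is P₀ and R₀, then M + tI is a P-matrix for t > 0. For t ≤ 1/(2κ) and ‖q‖ ≤ 1, its continuous solution map is bounded by 2κ, by (14). The residual of this map for M is at most 2κt, so ε(M) = 0.

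Conversely, let ε(M) = 0. The PL map z ↦ min(z, Mz + q) has closed range, so (1) is solvable for every q. By Remark 2 it suffices to show that M is P₀.

Put F(y) = My⁺ − (−y)⁺. On the orthant whose positive coordinates are indexed by α, the map F is linear with determinant det M_αα. For empty α this determinant is 1. If w = Mz + q, then

$$F(z-w)=-q+(I-M)\min(z,w).$$

Take a continuous z(q) with small residual. For ‖v‖ = 1 let g(v) be the value of z − w at q = −v, and extend g by positive homogeneity. In this way we obtain, for arbitrarily small τ, a continuous g : Rⁿ → Rⁿ with

$$\|F(g(v))-v\|\le\tau\|v\|\quad\text{for all } v. \tag{15}$$

For τ < 1 the map g is proper, so it has a degree.

Fix α with det M_αα ≠ 0. In the image of its orthant choose a closed ball V that avoids the images of all singular orthants and of all orthant boundaries. Let v₀ be its center and V′ the concentric ball of half the radius. Then F⁻¹(V) is a finite disjoint union of closed sheets, each mapped linearly onto V.

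Take τ small enough for the following to hold, for each of the finitely many α. The map F∘g moves each point of V′ by less than the radius of V′, and all solutions of F(g(v)) = v₀ are interior to V′. By connectedness g(V′) lies in one sheet U.

Since F∘g has degree 1 on V′ at v₀, the degree of g is the sign of the determinant of F on U. In particular g is onto. The preimage of v₀ in any other sheet would be missed by g, so U is the only sheet. Therefore deg g = sign det M_αα. Comparing with empty α, we find that every nonzero principal minor is positive. This proves (a).

If error zero is attained, Lemma 1(a) gives (15) with τ = 0. Then g is a right inverse of F and is onto, so F is bijective. Hence (1) is uniquely solvable for every q, and M is a P-matrix. □

Our last result concerns exact solution when q depends on a few parameters:

$$q=q^0+S\theta,\qquad \theta\in[0,1]^d. \tag{16}$$

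We call the family (16) *solvable by a single linear program* if some program (3), with θ in place of q, has an optimal solution for every θ, and every optimal y gives a solution Cy of (1). By [14], every feasible family with a Z-matrix has this property. One positive off-diagonal entry is enough to make the property undecidable.

**THEOREM 4:** *For rational M, q⁰ and S, it is undecidable whether (16) is solvable by a single linear program. This holds under either of the following restrictions.*

*(a) d = 2, problem (1) is solvable for every θ, and M is lower triangular with nonnegative diagonal and exactly one positive off-diagonal entry.*

*(b) d = 3 and M is both P₀ and R₀, so that ε(M) = 0.*

**Proof:** By the theorem of P. S. Novikov and Boone [3], some finitely presented group has an unsolvable word problem. Hence there is a finite simplicial complex X for which no algorithm decides whether a given edge loop is null-homotopic. Realize X as a union of faces of the standard simplex in Rᵐ.

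Let J = [1/4, 3/4]², and represent a given loop by a rational PL map γ : ∂J → X. Let π be the Euclidean projection onto J, and put

$$\Gamma=(J\times X)\ \cup\ \{(\theta,\gamma(\pi\theta)):\ \theta\in[0,1]^2\setminus\operatorname{int}J\}.$$

Every θ has a point of Γ above it. A continuous map ξ(θ) with graph in Γ takes values in X and equals γ on ∂J, so it contracts γ. Conversely, if γ is null-homotopic, relative simplicial approximation [22] gives such a map that is PL.

Write Γ as a finite union of rational polytopes {λ_ab(θ,ξ) ≤ 0 for all b}, indexed by a, with each λ_ab affine. The nonnegative function

$$\beta(\theta,\xi)=\min_a\sum_b\lambda_{ab}(\theta,\xi)^+$$

vanishes exactly on Γ. It is computed by gates as in Lemma 1, with θ entering only the constant terms.

(a) By the *row* of a variable we mean the component of Mz + q complementary to it. Give the variables ξ identically zero rows, and add the gates for β. Any linear inequality can be imposed as the row of a new variable that occurs in no row. In this way impose −β ≥ 0. The solutions for a given θ then project onto {ξ : (θ,ξ) ∈ Γ}.

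It remains to remove the positive off-diagonal entries. Let v₁, …, v_l be the variables ξ together with the gates, and let U be an integer bounding their values on Γ. Add variables v̄₁, …, v̄_l with zero rows. Replace each off-diagonal term av_j having a > 0 by a(U − v̄_j). Add a variable σ with row σ − Σ_j(v_j + v̄_j), and impose

$$U-v_j-\bar v_j\ge0\quad(j=1,\dots,l),\qquad \sigma-lU\ge0.$$

Complementarity forces σ = Σ_j(v_j + v̄_j). The inequalities then force v̄_j = U − v_j, so the solutions have the same projection as before. Order the variables as v̄, v, σ, followed by those attached to the inequalities. The matrix is lower triangular with nonnegative diagonal. Its only positive off-diagonal entry is the coefficient of σ in the last inequality.

A PL map ξ(θ) with graph in Γ extends to a PL solution of the family, with the variables attached to the inequalities set to zero. By Lemma 1, the family is solvable by a single linear program exactly when γ is null-homotopic.

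(b) Give every ξ_i the row eᵀξ − 1. The solutions of this block form the standard simplex. Add gates for β(θ₁, θ₂, ξ) and for

$$a_1=\min\big(\beta,(2\theta_3-1)^+\big),\qquad a_2=\min\big(\beta,(1-2\theta_3)^+\big).$$

Finally add variables t₁, t₂ with rows t₁ + t₂ − 1 − a₁ and t₁ + t₂ − 1 − a₂. The matrix is block lower triangular, and each diagonal block is a matrix of ones. Hence it is P₀ and R₀.

If a₁ > a₂, every solution has t₁ ≥ 1 and t₂ = 0. If a₂ > a₁, the roles are reversed. A continuous solution with β > 0 at a point of the plane θ₃ = 1/2 would therefore jump across that plane. So β = 0 on the plane, and γ is null-homotopic. Conversely, a PL map ξ(θ₁,θ₂) with graph in Γ gives a PL solution with t = (1, 0). Lemma 1 completes the proof. □

**Remark 4:** Two parameters are the fewest possible. The pairs (θ, z) solving (1) and (16) form a union of at most 2ⁿ convex polyhedra. When d = 1, a PL solution that meets one of them twice can be replaced by a segment between the two visits. So if a PL solution exists, there is one with at most 2ⁿ pieces, and its existence is decidable.

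**Remark 5:** Part (a) carries over to quadratic programming. The minimizers of ‖w − Mz − q⁰ − Sθ‖₂² + zᵀw over z, w ≥ 0 are exactly the solution pairs of that family. It is therefore undecidable whether a single linear program finds global minimizers of a nonconvex quadratic program over the orthant, when the linear term depends affinely on two parameters.
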